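\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pir}{\pi^{\mathrm{SFT}}}
\newcommand{\pis}{\pi^{\star}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\nur}{\nu^{\mathrm{SFT}}}
\newcommand{\nus}{\nu^{\star}}
\newcommand{\rs}{r^{\star}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\CTR}{C_{\mathsf{TR}}}
\newcommand{\CST}{C_{\mathsf{ST}}}
\newcommand{\CSFT}{C_{\mathsf{SFT}}}
\newcommand{\emle}{\epsilon_{\mathrm{MLE}}}
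\newcommand{\eeval}{\epsilon_{\mathrm{eval}}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}

\title{A Short Analysis of Dataset Reset Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) optimizes a policy against a
reward fitted to preference data. \citet{chang2024} showed that Dataset Reset
Policy Optimization (DR-PO), which starts its rollouts at offline states,
competes with every policy that the offline data cover. We give a short,
self-contained proof of their guarantee. One estimate of the normalizing constant
of the policy update replaces the mirror descent analysis, and one application of
Markov's inequality replaces the two imported estimation theorems. The algorithm
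and the assumptions are unchanged, and the bound is stronger: its distribution
shift coefficient does not grow with the number of iterations. The printed
statement of the original theorem differs in two details from what its proof
establishes, and we show by example that both details need correcting.
\end{abstract}

\section{Introduction}

A reward model learned from human preferences can be trusted only near the data it
was trained on. DR-PO \citep{chang2024} uses the reference policy $\pir$ that
generated these data in two ways. It resets rollouts to states visited by $\pir$,
and it penalizes the KL divergence from $\pir$ in each natural policy gradient
(NPG) step. The main theorem of \citet[Theorem~5.7]{chang2024} bounds the
suboptimality of the resulting policy under general function approximation.

The original proof treats the update as a convex program. It takes the first-order
optimality condition, splits the regret into three parts, and bounds them by a
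three-point identity, norm duality, Pinsker's inequality and convexity of the
penalty. Guarantees for least squares and for maximum likelihood estimation (MLE)
are quoted from two other papers. How much of this does the theorem need?

Our proof follows the log-ratio $\ell^t=\log(\pi^t/\pir)$. A one-line bound on the
normalizing constant of the update shows that the estimated advantage satisfies
\begin{equation}\label{eq:key}
\hA^t\le\frac{\ell^{t+1}-\ell^t}{\eta}+\lambda\ell^{t+1}+\frac{\eta\rmax^2}{8}
\end{equation}
at each state-action pair. This inequality involves no comparator and no
divergence, and its first term telescopes. Moreover, $e^{\ell^t}$ has mean one
under $\pir$, so $\ell^t$ has mean at most $\log C$ under any distribution that
$\pir$ covers with ratio $C$. These two facts are the whole regret analysis.

We make the following contributions.
\begin{itemize}
\item We prove the DR-PO guarantee from first principles, including both
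estimation bounds (Appendix~\ref{app:proof}). Beyond elementary calculus, the
proof uses only Jensen's inequality, Markov's inequality and Hoeffding's lemma.
\item The proof gives explicit constants and replaces the coefficient
$\CSFT(T\rmax/\lambda)$ by $\CSFT(\rmax/\lambda)$. Running more iterations
therefore does not increase the reward estimation term.
\end{itemize}
Section~\ref{sec:compare} compares the two statements precisely, including the two
corrections to the printed one.

\section{Related Work}

\paragraph{Provably efficient RLHF.}
The closest work is \citet{chang2024}, whose proof is the only earlier one we know
for this theorem. We keep their division of the error into reward, critic and
optimization terms, and their centering of the reward error at $\pir$, which also
appears in \citet{zhan2023}. Table~\ref{tab:compare} lists what changes. The later
algorithms REBEL and REFUEL \citep{gao2024a,gao2024b} express rewards or $Q$
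values through log-ratios of policies, following \citet{rafailov2023}, and we take
the same view. Their theorems concern updates with no penalty toward $\pir$, take
the reward as given, and assume a bound on the regression error. \citet{huang2026}
analyze a different kind of reset, that of the KL reference, in contextual bandits.

\paragraph{Exponential weights.}
Running an experts algorithm at every state is due to \citet{evendar2009}. Combined
with the performance difference identity \citep{kakade2002}, it underlies the NPG
analysis of \citet{agarwal2021}. \citet{chang2024} handle the KL penalty in the
manner of composite mirror descent \citep{duchi2010}. We instead regard the penalty
as a discount on past critics. The estimate behind \eqref{eq:key}, Jensen's
inequality for a concave power together with Hoeffding's lemma, is the one that
\citet[proof of Theorem~2]{chernov2010} use to bound discounted regret. We apply it
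to the undiscounted sum.

\paragraph{Fast rates.}
Bounding an estimator through an exponential moment of its excess loss is classical
\citep{barron1991,zhang2006}, and \citet{vanerven2015} develop the idea for log
loss and square loss together. Lemma~\ref{lem:markov} is the elementary
finite-class form of this argument. Thus the individual tools are known, and our
contribution is the short route from them to the theorem.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lp{6.3cm}p{5cm}@{}}
\toprule
\textbf{Step}&\textbf{\citet{chang2024}}&\textbf{This paper}\\
\midrule
Reward error&Lemma quoted from \citet{zhan2023}&Markov's inequality (Lemma~\ref{lem:markov})\\
Critic error&Lemma quoted from \citet{song2022}&The same lemma\\
NPG step&Optimality condition, three-point identity, norm duality, Pinsker,
convexity of KL&One bound on a normalizing constant\\
Comparator cost&Comparison of policy and visitation KL divergences&$\Eb\,\ell\le\log\Eb\,e^{\ell}$\\
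Distance from $\pir$&Comparison of objectives, giving $T\rmax/\lambda$&Geometric series, giving $\rmax/\lambda$\\
\bottomrule
\end{tabular}
\caption{\textbf{Ingredients of the two proofs.} Both also use the performance
difference identity and a change of measure.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

\paragraph{Markov Decision Processes.}
An episode starts at a fixed state $s_1$ and lasts $H$ steps. States and actions
are discrete, transitions may be random, and each state determines its step $h$.
For a policy $\pi$, let $d^\pi$ be the law of the trajectory
$\tau=(s_h,a_h)_{h=1}^H$, and let $d^\pi_h$ be the law of $(s_h,a_h)$. For a reward
function $r$, put $r(\tau)=\sum_h r(s_h,a_h)$. We write $V^{\pi,r}$ and $Q^{\pi,r}$
for the expected reward-to-go from a state and from a state-action pair, with
$V^{\pi,r}(s_{H+1})=0$. The goal is to compete with a comparator $\pis$ under an
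unknown reward $\rs$.

\paragraph{Preference Feedback.}
We are given $M$ independent triples $(\tau^0,\tau^1,o)$. The two trajectories are
independent draws from $d^{\pir}$, and the label $o\in\{0,1\}$ has law $P_{\rs}$,
where
\[
P_r(1\mid\tau^0,\tau^1)=\Phi\big(r(\tau^1)-r(\tau^0)\big).
\]
The link $\Phi$ is increasing and differentiable. We set
$\kappa=1/\inf_{|x|\le\rmax}\Phi'(x)$, where $\rmax$ bounds the reward of a
trajectory.

\paragraph{Resets.}
The learner may start a rollout at any state. It holds $T$ batches of $N$ unlabeled
trajectories from $d^{\pir}$, all independent of one another and of the preference
data. Thus $N$ is the number of samples \emph{per iteration}.

\section{Dataset Reset Policy Optimization with NPG}

Algorithm~\ref{alg} is the procedure that \citet{chang2024} analyze. They outline it
in their Algorithms~1 and~2 and specify it fully in their Algorithm~3. Ties in the
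two estimation steps may be broken arbitrarily.

\begin{algorithm}[htbp]
\caption{DR-PO with NPG update \citep{chang2024}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the data, finite classes $\Rc$ and $\Fc$, stepsize $\eta>0$, penalty $\lambda>0$.
\STATE Let $\hr\in\Rc$ maximize the likelihood of the preference labels, and set $\pi^1=\pir$.
\FOR{$t=1,\dots,T$}
\FOR{each of the $N$ trajectories in batch $t$}
\STATE Draw $h$ uniformly from $[H]$ and reset to the state $s_h$ of this trajectory.
\STATE Play $a_h\sim\frac12\pir(s_h)+\frac12\pi^t(s_h)$, then follow $\pi^t$.
Record $(s_h,a_h)$ and $y=\sum_{j=h}^H\hr(s_j,a_j)$.
\ENDFOR
\STATE Let $\hQ^t$ minimize $\sum(f(s,a)-y)^2$ over $f\in\Fc$, where the sum is over these $N$ records.
\STATE For every $s$, set
$\pi^{t+1}(s)=\arg\min_p\ \langle-\hQ^t(s,\cdot),p\rangle+\lambda\KL(p\Vert\pir(s))+\frac1\eta\KL(p\Vert\pi^t(s))$.
\ENDFOR
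\STATE \textbf{Output}: $\hpi$, which draws $t$ uniformly from $[T]$ and follows $\pi^t$ for the episode.
\end{algorithmic}
\end{algorithm}

With $\alpha=1/(1+\eta\lambda)$, the policy update is
\begin{equation}\label{eq:update}
\pi^{t+1}(a|s)\propto\pir(a|s)^{1-\alpha}\,\pi^t(a|s)^{\alpha}\,e^{\alpha\eta\hQ^t(s,a)}.
\end{equation}
Indeed, if $q$ is the normalized right side, the objective equals
$\KL(p\Vert q)/(\alpha\eta)$ plus a constant. In particular, every $\pi^t(s)$ has
the same support as $\pir(s)$.

\section{Theoretical Analysis}

\subsection{Sample Complexity}
We work under Assumptions~5.2--5.4 of \citet{chang2024}.

\paragraph{Function classes.} Both classes are bounded and contain their targets.

\begin{assumption}[reward class]\label{ass:r}
We have $\rs\in\Rc$, and $r(\tau)\in[0,\rmax]$ for every $r\in\Rc$ and every $\tau$.
\end{assumption}

\begin{assumption}[critic class]\label{ass:q}
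We have $Q^{\pi^t,\hr}\in\Fc$ for every $t\in[T]$, and every $f\in\Fc$ takes values
in $[0,\rmax]$.
\end{assumption}

\paragraph{Concentrability.} The reference policy covers the comparator and the
policies near itself.

\begin{assumption}[coverage]\label{ass:c}
We have $d^{\pis}\le\CTR\,d^{\pir}$, and $d^{\pis}_h\le\CST\,d^{\pir}_h$ for every
$h$. For each $B\ge0$, we have $d^\pi\le\CSFT(B)\,d^{\pir}$ whenever
$\KL(\pi(s)\Vert\pir(s))\le B$ at every state. Each coefficient is the smallest one
with its property, so $\CSFT$ is nondecreasing.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:r}--\ref{ass:c} hold, fix $\delta\in(0,1]$, and put
\[
\emle=2\kappa\sqrt{\frac{\log(2|\Rc|/\delta)}{M}},\qquad
\eeval=2\rmax\sqrt{\frac{\log(2T|\Fc|/\delta)}{N}}.
\]
For any $\eta,\lambda>0$, with probability at least $1-\delta$, the suboptimality
$V^{\pis,\rs}(s_1)-V^{\hpi,\rs}(s_1)$ of Algorithm~\ref{alg} is at most
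\[
\underbrace{\Big(\sqrt{\CTR}+\sqrt{\CSFT(\rmax/\lambda)}\Big)\emle}_{\rm(a)}
+\underbrace{2H\sqrt{\CST}\,\eeval}_{\rm(b)}
+\underbrace{\Big(\frac1{\eta T}+\lambda\Big)H\log\CST+\frac{\eta H\rmax^2}{8}}_{\rm(c)}.
\]
For $\eta=1/(\rmax\sqrt T)$, term {\rm(c)} equals
\begin{equation}\label{eq:opt}
\frac{H\rmax(\log\CST+1/8)}{\sqrt T}+\lambda H\log\CST .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Terms (a), (b) and (c) account for the
reward model, the critics and the optimization. Making each of (a), (b) and the two
summands of \eqref{eq:opt} at most $\epsilon/4$ gives a sample complexity bound.

\begin{corollary}
In Theorem~\ref{thm:main}, put $L=\log\CST+1/8$ and take
$T=\lceil(4H\rmax L/\epsilon)^2\rceil$, $\eta=1/(\rmax\sqrt T)$ and
$\lambda=\epsilon/(4HL)$. The suboptimality is at most $\epsilon$ with probability
at least $1-\delta$ once
\[
M\ge\frac{128\kappa^2\big(\CTR+\CSFT(4H\rmax L/\epsilon)\big)}{\epsilon^2}\log\frac{2|\Rc|}{\delta},
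\qquad
N\ge\frac{256H^2\rmax^2\CST}{\epsilon^2}\log\frac{2T|\Fc|}{\delta}.
\]
\end{corollary}

\subsection{Comparison with the Original Statement}\label{sec:compare}

Theorem~5.7 of \citet{chang2024} takes $\eta=1/(\rmax\sqrt T)$, leaves the constants
in $\emle$ and $\eeval$ unspecified, and states the bound
\begin{equation}\label{eq:printed}
\Big(\sqrt{\CTR}+\sqrt{\CSFT(T\rmax/\lambda)}\Big)\emle+2H\sqrt{\CST}\,\eeval
+\frac{2H^{3/2}\rmax\log\CST}{\sqrt T}+\lambda H\log\CST .
\end{equation}
Their proof (Proposition~B.5 and Theorem~B.6) yields \eqref{eq:printed} with the
third summand replaced by $H\rmax(\log\CST+1/2)/\sqrt T$.
\emph{Theorem~\ref{thm:main} implies that result for all values of the parameters.}
Two details of the printed statement need care.

\begin{remark}[the sample size]\label{rem:N}
\citet{chang2024} use $N$ both for the batch size and for the total number of
unlabeled trajectories. In $\eeval$ it must be the batch size, as in their own
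Lemma~B.7. With the total, the statement is false (Appendix~\ref{app:N}).
\end{remark}

\begin{remark}[coverage close to one]\label{rem:C}
By \eqref{eq:opt}, Theorem~\ref{thm:main} implies \eqref{eq:printed} exactly as
printed whenever $\log\CST\ge1/(16\sqrt H-8)$, and so for every $H$ when
$\CST\ge1.14$. The original derivation tacitly needs the stronger condition
$\log\CST\ge1/(4\sqrt H-2)$. Some such condition is necessary, because
\eqref{eq:printed} is false at $\CST=1$ (Appendix~\ref{app:C}).
Theorem~\ref{thm:main} itself has no such restriction.
\end{remark}

\section{Conclusion}
The guarantee for DR-PO follows from a pointwise inequality for the log-ratio
$\log(\pi^t/\pir)$ and a single estimation lemma. The proof also separates the roles
of the parameters: $\lambda$ alone limits how far the policy moves from the data,
however large $T$ is. We have not tried to optimize the dependence on $H$, or to
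analyze variants that reuse unlabeled trajectories across iterations.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We bound the estimation errors, prove \eqref{eq:key}, and then combine the two. We
use Hoeffding's lemma \citep{hoeffding1963}: if $X$ has mean zero and lies in an
interval of length $b$, then $\Eb e^{cX}\le e^{c^2b^2/8}$ for all real $c$.

Write $Q^t=Q^{\pi^t,\hr}$. Let $A^t$ and $\hA^t$ be obtained from $Q^t$ and $\hQ^t$
by subtracting, at each state $s$, the mean under $\pi^t(s)$. Put
$\nus=\frac1H\sum_hd_h^{\pis}$ and $\nur=\frac1H\sum_hd_h^{\pir}$, so that
$\nus\le\CST\nur$. The pairs recorded in iteration $t$ have law
$\rho^t(s,a)=\nur(s)\big(\pir(a|s)+\pi^t(a|s)\big)/2$.

\subsection{Estimation Error}

\begin{lemma}\label{lem:markov}
Let $z,z_1,\dots,z_n$ be i.i.d., and let $(W_g)_{g\in\Gc}$ be a finite family of
nonnegative functions, one of which is the constant $1$. If $\widehat g$ maximizes
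$\prod_iW_g(z_i)$, then with probability at least $1-\delta$,
\[
1-\Eb_zW_{\widehat g}(z)\le\frac{\log(|\Gc|/\delta)}{n}.
\]
\end{lemma}
\begin{proof}
The maximal product is at least $1$. If a fixed $g$ violates the bound, then by
Markov's inequality its product reaches $1$ with probability at most
$(\Eb W_g)^n\le\delta/|\Gc|$. Take a union bound.
\end{proof}

\paragraph{The reward model.}
The MLE maximizes the product of $W_r=\sqrt{P_r(o)/P_{\rs}(o)}$ over the data, where
we omit the conditioning on $(\tau^0,\tau^1)$. Put $\Delta_r=\rs-r$. Using
$|\sqrt x-\sqrt{x'}|\ge|x-x'|/2$ on $[0,1]$, and then $\Phi'\ge1/\kappa$ on
$[-\rmax,\rmax]$, we get
\[
1-\Eb[W_r\mid\tau^0,\tau^1]
=\frac12\sum_{o}\Big(\sqrt{P_r(o)}-\sqrt{P_{\rs}(o)}\Big)^2
\ge\frac{(P_r(1)-P_{\rs}(1))^2}{4}
\ge\frac{(\Delta_r(\tau^1)-\Delta_r(\tau^0))^2}{4\kappa^2}.
\]
Let $\Delta=\Delta_{\hr}$. By Lemma~\ref{lem:markov}, with probability at least
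$1-\delta/2$,
\begin{equation}\label{eq:mle}
2\operatorname{Var}_{d^{\pir}}(\Delta)=\Eb\big(\Delta(\tau^1)-\Delta(\tau^0)\big)^2\le\emle^2 .
\end{equation}

\paragraph{The critics.}
Condition on $\hr$ and on the earlier iterations, so that the records of iteration
$t$ are i.i.d. Given $(s,a)$, the label $y$ has mean $Q^t(s,a)$. It lies in an
interval of length $\rmax$ by Assumption~\ref{ass:r}, since one fixed path to $s$
completes every rollout to a trajectory. Put $u=f-Q^t$. Least squares maximizes the
product of
\[
W_f=\exp\frac{(y-Q^t)^2-(y-f)^2}{\rmax^2}=\exp\frac{2u(y-Q^t)-u^2}{\rmax^2}.
\]
Hoeffding's lemma and $|u|\le\rmax$ give
$\Eb[W_f\mid s,a]\le e^{-u^2/(2\rmax^2)}\le1-u^2/(4\rmax^2)$. By
Lemma~\ref{lem:markov}, with probability at least $1-\delta/(2T)$,
\begin{equation}\label{eq:ls}
\Eb_{\rho^t}(\hQ^t-Q^t)^2\le\eeval^2 .
\end{equation}

\subsection{The NPG Step}

\begin{lemma}\label{lem:step}
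On the support of $\pir$, the log-ratio $\ell^t(s,a)=\log(\pi^t(a|s)/\pir(a|s))$
satisfies \eqref{eq:key} and $|\ell^t|\le\rmax/\lambda$.
\end{lemma}
\begin{proof}
Fix a state. By \eqref{eq:update}, we have
$\ell^{t+1}=\alpha(\ell^t+\eta\hA^t)-\log Z$ for a normalizing constant $Z$.
Concavity of $x^\alpha$ and Hoeffding's lemma give
\[
Z=\Eb_{a\sim\pir}\Big[\big(e^{\ell^t+\eta\hA^t}\big)^{\alpha}\Big]
\le\Big(\Eb_{a\sim\pi^t}\,e^{\eta\hA^t}\Big)^{\alpha}
\le e^{\alpha\eta^2\rmax^2/8}.
\]
Hence $(1+\eta\lambda)\ell^{t+1}\ge\ell^t+\eta\hA^t-\eta^2\rmax^2/8$, which is
\eqref{eq:key}.

Iterating \eqref{eq:update} gives
$\pi^t\propto\pir\exp\big(\eta\sum_{j<t}\alpha^{t-j}\hQ^j\big)$. As
$\eta\sum_{i\ge1}\alpha^i=1/\lambda$, the exponent lies in $[0,\rmax/\lambda]$. So
does the logarithm of the normalizing constant, and $\ell^t$ is their difference.
\end{proof}

\subsection{Suboptimality Gap}

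With probability at least $1-\delta$, both \eqref{eq:mle} and \eqref{eq:ls} hold for
all $t\in[T]$. We work on this event. The advantage $A^t(s_h,a_h)$ is the
conditional mean of $\hr(s_h,a_h)+V^{\pi^t,\hr}(s_{h+1})-V^{\pi^t,\hr}(s_h)$.
Summing along a trajectory of $\pis$ gives
$H\Eb_{\nus}A^t=V^{\pis,\hr}(s_1)-V^{\pi^t,\hr}(s_1)$. Therefore
\[
V^{\pis,\rs}(s_1)-V^{\pi^t,\rs}(s_1)
=\underbrace{\Eb_{d^{\pis}}\Delta-\Eb_{d^{\pi^t}}\Delta}_{\rm(a)}
+\underbrace{H\Eb_{\nus}[A^t-\hA^t]}_{\rm(b)}
+\underbrace{H\Eb_{\nus}\hA^t}_{\rm(c)}.
\]
For distributions $p\le Cq$ and bounded $g$, Jensen's inequality gives
\begin{equation}\label{eq:shift}
|\Eb_pg|\le\sqrt{C\,\Eb_qg^2}\qquad\text{and}\qquad\Eb_pg\le\log\big(C\,\Eb_qe^g\big).
\end{equation}

\paragraph{Bounding term (a).}
Lemma~\ref{lem:step} gives $\KL(\pi^t(s)\Vert\pir(s))\le\rmax/\lambda$ at every
state. Apply \eqref{eq:shift} to $g=\Delta-\Eb_{d^{\pir}}\Delta$ and $q=d^{\pir}$,
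once with $p=d^{\pis}$ and once with $p=d^{\pi^t}$. By \eqref{eq:mle},
\[
{\rm(a)}\le\Big(\sqrt{\CTR}+\sqrt{\CSFT(\rmax/\lambda)}\Big)\emle .
\]

\paragraph{Bounding term (b).}
With $u=\hQ^t-Q^t$, we have
$(A^t-\hA^t)^2(s,a)\le2u(s,a)^2+2\Eb_{a'\sim\pi^t(s)}u(s,a')^2$. The right side has
mean $4\Eb_{\rho^t}u^2$ under $\nur$. So \eqref{eq:shift} and \eqref{eq:ls} give
${\rm(b)}\le2H\sqrt{\CST}\,\eeval$.

\paragraph{Bounding term (c).}
Since $\Eb_{\nur}e^{\ell^t}=1$, \eqref{eq:shift} gives $\Eb_{\nus}\ell^t\le\log\CST$
for all $t\le T+1$. Averaging \eqref{eq:key} over $t$ and using $\ell^1=0$, we get
\[
\frac1T\sum_{t=1}^T\Eb_{\nus}\hA^t
\le\Eb_{\nus}\Big[\frac{\ell^{T+1}}{\eta T}+\frac\lambda T\sum_{t=1}^T\ell^{t+1}\Big]+\frac{\eta\rmax^2}{8}
\le\Big(\frac1{\eta T}+\lambda\Big)\log\CST+\frac{\eta\rmax^2}{8}.
\]
The value of $\hpi$ is the average of the values of $\pi^1,\dots,\pi^T$, so the
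three bounds prove Theorem~\ref{thm:main}.\qed

\begin{remark}[weaker coverage]
The proof also gives the refinement in \citet[Theorem~B.6]{chang2024}. Their
class-dependent coefficients are defined to bound the changes of measure in (a) and
(b) directly. (In either proof, the numerator in their Assumption~B.4 should be
taken in absolute value.) In (c), nonnegativity of $\KL(\pis(s)\Vert\pi^t(s))$ gives
$H\Eb_{\nus}\ell^t\le\sum_h\Eb_{s\sim d_h^{\pis}}\KL(\pis(s)\Vert\pir(s))$, and this
sum replaces $H\log\CST$.
\end{remark}

\section{Counterexamples for Remarks~\ref{rem:N} and~\ref{rem:C}}

These examples play no part in the proof above. Both take $\rmax=1$, $\Rc=\{\rs\}$,
the logistic link, $\delta=1/2$ and $\eta=T^{-1/2}$. Both use a particular choice
among exact least squares minimizers, which the original theorem leaves free. In
both, $\CSFT$ is bounded, so the reward term vanishes as $M\to\infty$.

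\subsection{The Sample Size}\label{app:N}
Let $H=1$, with actions $a\in\{0,1\}$ and reward $\rs(a)=a$. Let $\pir$ be uniform
and let $\pis$ play $1$, so all coverage coefficients are at most $2$. Let $\Fc$
consist of $\rs$ and the constants $0$ and $1$, and take $N=1$. In each iteration a
constant fits the single record exactly. Choosing it keeps $\pi^t=\pir$, so the
suboptimality is $1/2$. If $\eeval$ were computed from the total sample size $T$,
then \eqref{eq:printed} would tend to zero as $M,T\to\infty$ and $\lambda\to0$.

\subsection{Coverage Equal to One}\label{app:C}
Exponential weights falls behind its own prior when one action first gains and then
loses, as in \citet{evendar2008}. We produce this behavior on a branch that the
offline data miss.

\paragraph{The instance.}
Let $T$ be large and even, $H=T^2+2$ and $N=\lceil e^{\sqrt T/8}\rceil$. The actions
are $0$ and $1$. A state records the step, the first action (its \emph{branch}), and
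the number of ones played after the first action. All reward comes at the last step.
It is $1/2$ on branch $0$ and the majority of $a_2,\dots,a_H$ on branch $1$. Under
$\pir$, the log-odds of action $1$ are $-\sqrt T/4$ at $s_1$ and $\eta(T-1)/2$
elsewhere. Take $\pis=\pir$, so that $\CST=1$ and $V^{\pis,\rs}(s_1)\ge1/2$.

\paragraph{The critics.}
Let $b_t=1$ for $t\le T/2$ and $b_t=0$ otherwise. Let $f^t$ equal $1/2$ at $(s_1,0)$
and on branch $0$, equal $b_t$ at $(s_1,1)$, and equal $1-a$ at each later pair
$(s,a)$ on branch $1$. Take $\hQ^t$ to be the mean label at each recorded pair and
$f^t$ at all other pairs. This minimizes the squared loss over all functions.

Each such critic lies in the class $\Fc_0$ of functions whose values are fractions
in $[0,1]$ with denominator at most $2N$, and $\log|\Fc_0|=O(H^2\log N)$. Form $\Fc$
by adding the $Q$ functions of all policies reachable by at most $T$ updates with
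critics in $\Fc_0$. Then Assumption~\ref{ass:q} holds on every run, and $\log|\Fc|$
is polynomial in $T$, uniformly in $\lambda$. For large enough $M$, the bound
\eqref{eq:printed} is therefore $o(1/T)$.

\paragraph{The run.}
First take $\lambda=0$ and consider the policies generated by the critics $f^t$. On
branch $1$, the log-odds in iteration $t$ are $\eta(T+1-2t)/2$. This is at least
$\eta/2$ when $b_t=1$ and at most $-\eta/2$ when $b_t=0$. By Hoeffding's inequality,
the majority equals $b_t$ except with probability
$e^{-\Omega(H\eta^2)}=e^{-\Omega(T)}$. An offline trajectory enters branch $1$ with
probability at most $e^{-\sqrt T/4}$. By a union bound over the $NT$ records, with
probability $1-o(1)$ no reset state lies on branch $1$ and every label agrees with
$f^t$. On this event, induction on $t$ gives $\hQ^t=f^t$ throughout.

Let $p_t=\pi^t(1|s_1)$. The log-odds at $s_1$ rise by $\eta/2$ in each of the first
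$T/2$ iterations, reach $0$, and then fall at the same rate. Thus $p_{T/2+1}=1/2$
and $p_{T+2-t}=p_t$. Up to an error of $e^{-\Omega(T)}$,
\[
V^{\hpi,\rs}(s_1)-\frac12=\frac1T\sum_{t=1}^Tp_t\Big(b_t-\frac12\Big)
=\frac{p_1-p_{T/2+1}}{2T}=-\frac{1-o(1)}{4T}.
\]
So for large $T$, the suboptimality exceeds $1/(5T)$ with probability greater than
$3/4$. For fixed $T$, the policies generated by the $f^t$ and the probability of the
event above are continuous in $\lambda$. The same conclusion therefore holds for
small $\lambda>0$, which contradicts \eqref{eq:printed}.

\end{document}
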